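# SLOW-FAST MASKS AND GEOMETRY-AWARE WEIGHTS PUMP INFLUENCE IN DECENTRALIZED FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

GeoSF lets each client choose which parameters to average, and it reweights links by model similarity. We ask what these two mechanisms can do together that neither can do alone. They can form a *pump* that transfers the influence of a whole network to a bounded number of clients. Suppose that link weights fluctuate within a factor $1/b$ around a symmetric matrix with second eigenvalue at most $\lambda$. We prove that the critical value is $\lambda_b=2b/(1+b^2)$. Below it, the nonconvex stationarity floor is bounded independently of the number $M$ of clients, for arbitrary adaptive masks. Above it, no such bound holds for long synchronization intervals. With fixed weights, the worst floor is exactly $\frac{(\kappa-1)^2}{4\kappa}\sigma_g^2$, where $\sigma_g^2$ is the gradient diversity and $\kappa$ is the synchronization interval times the learning-rate ratio. Finally, GeoSF's own score and affinity formula can sustain a pump on static quadratic losses. The resulting attracting orbit has floor $\Theta(M)\sigma_g^2$, even when every affinity is arbitrarily close to one.

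## 1 INTRODUCTION

In decentralized federated learning, clients alternate between local training and averaging with neighbors. Most analyses rest on one invariant: a doubly stochastic mixing matrix preserves the mean model. Every client then has the same influence on the outcome, however the matrix changes over time (Koloskova et al., 2020).

GeoSF (Anonymous, 2027) changes this scheme in two ways. Each client labels a parameter *slow* if its neighborhood agrees on it and *fast* otherwise, and it averages fast parameters only every $s$ rounds. In addition, links are weighted by a Gaussian affinity between slow parameters. The accompanying proof treats one fixed partition shared by all clients. In the algorithm, different neighborhoods produce different masks, so a client may listen to a neighbor who is not listening back.

This suggests two questions. **1)** How much influence can masks alone redistribute? **2)** Can symmetric reweighting, which alone redistributes none, amplify the effect?

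Our starting point is the no-pumping theorem for molecular machines (Rahav et al., 2008). It says that a particle hopping between wells acquires a net cyclic current only if both the well depths and the barriers vary. Traced backward in time, influence in GeoSF is such a particle. The masks set how long it waits at a client, and the affinities set which link it takes. Our contributions are as follows:

- **An exact floor for masks alone.** With fixed weights, the worst floor over all graphs and adaptive masks is $\frac{(\kappa-1)^2}{4\kappa}\sigma_g^2$. GeoSF's own score approaches this constant.
- **An exact threshold for the combination.** The floor is bounded independently of $M$ if $\lambda<2b/(1+b^2)$, and this value cannot be raised.
- **A self-sustaining pump.** For every $s\ge2$, GeoSF has attracting orbits with floor $\Theta(M)\sigma_g^2$. They occur on rings, and also on bounded-degree graphs whose spectral gap does not shrink with $M$.

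## 2 Related Work

**Objective inconsistency.** Unequal local work and local preconditioners cause a bias that survives small stepsizes (Wang et al., 2020; 2021; Chen et al., 2021). Wang et al. (2020) bound it through the $\chi^2$-divergence of the effective client weights. For fixed weights with ratio at most $\kappa$, our constant is the Kantorovich bound on that divergence. Here the effective weights come from products of state-dependent row-stochastic matrices, and the problem is to control them. Liang et al. (2026) design a method for time-varying row-stochastic mixing, whereas we study the uncorrected dynamics.

**Stochastic pumps.** The principle that pumping needs two kinds of modulation is due to Rahav et al. (2008); see also Chernyak & Sinitsyn (2008). We borrow the idea of summing probability flow over time. For general time-varying chains, the Doeblin argument gives only exponentially small lower bounds on individual probabilities. Saloff-Coste & Zúñiga (2010) show that alternating two kernels on a path can indeed destroy near-uniformity. Those kernels are switched externally. In our construction the learning rule generates the switching.

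**Perturbed Markov chains.** General $L^2$ bounds require a perturbation smaller than the spectral gap (Negrea & Rosenthal, 2017). Tolerance of square-root size is known for local samplers under structural assumptions (Lin et al., 2024; 2026). Olesker-Taylor et al. (2024) prove a dichotomy for the spectral gap of reweighted expanders. Lemma 2 below gives square-root tolerance, with the optimal threshold, for entrywise relative perturbations of any symmetric chain. It also allows adaptive switching and holding.

## 3 Methodology

There are $M$ clients on a connected graph, with models $\theta_m\in\mathbb R^d$ and losses $F_m$. The neighborhood $\mathcal N_m$ includes $m$. We write $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{sd}$ for the mean, variance and standard deviation over clients. Let $F=\langle F_m\rangle$ and $\bar\theta=\langle\theta_m\rangle$. Gradients are exact.

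### 3.1 Masks and Weights

In each round, client $m$ gives coordinate $j$ the score

$$\frac{\big|\operatorname{mean}_{n\in\mathcal N_m}\operatorname{sign}\theta_{n,j}\big|}{\operatorname{sd}_{n\in\mathcal N_m}(\theta_{n,j})+\varepsilon}.\tag{1}$$

The $\lceil\rho d\rceil$ highest-scoring coordinates are slow. Let $\theta_m^{\rm slow}$ be $\theta_m$ with its fast coordinates set to zero. Following Eqs. (2) and (9) of the GeoSF paper, an edge $mn$ has affinity and weight

$$A^t_{mn}=e^{-\|\theta_m^{\rm slow}-\theta_n^{\rm slow}\|^2/\tau},\qquad W^t_{mn}=\alpha_tA^t_{mn},\qquad \alpha_t=\frac1{1+\max_m\sum_{n\ne m}A^t_{mn}}.\tag{2}$$

The diagonal makes $W^t$ stochastic. *Uniform weights* means that every edge has affinity one.

### 3.2 Slow-Fast Rounds

Round $t\ge0$ is a *sync round* if $s$ divides $t$. Client $m$ is *active* in coordinate $j$ if that coordinate is slow or the round is a sync round. As in GeoSF's Algorithm 2, an active client sets $\tilde\theta_{m,j}=\sum_nW^t_{mn}\theta_{n,j}$. Otherwise it *holds*, and $\tilde\theta_{m,j}=\theta_{m,j}$.

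The client then takes $K$ gradient steps from $\tilde\theta_m$. Fast coordinates use the rate $\eta_f$. Slow coordinates use the rate $\eta_s$, with $\mu(\theta_{m,j}-\tilde\theta_{m,j})$ added to the gradient. Put

$$r=\eta_f/\eta_s\ge1,\qquad \kappa=rs,\qquad \gamma=\frac{\kappa-1}{2\sqrt\kappa},\qquad \eta=K\eta_s.$$

Limits $\eta\to0$ keep $r,s,K,\mu$ fixed.

### 3.3 Error Floor

For small $\eta$ the local models nearly coincide (Lemma 1), so the question is which common model they approach. We measure this by the *floor*

$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\nabla F(\bar\theta^t)\|^2.$$

A *quadratic instance* has $F_m(\theta)=\frac12\|\theta-c_m\|^2$ with *targets* $c_m$, and $\sigma_g^2=\langle\|c_m-\bar c\|^2\rangle>0$.

## 4 Theoretical Analysis

**Assumption 1** (Smoothness). *Each $F_m$ is $L$-smooth, and $F\ge F^\star$.*

**Assumption 2** (Gradient Diversity). *For all $\theta$, $\langle\|\nabla F_m(\theta)-\nabla F(\theta)\|^2\rangle\le\sigma_g^2$.*

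**Assumption 3** (Bounded Modulation). *The matrices $W^t$ are row-stochastic, with diagonals bounded away from zero. There are $\vartheta>0$, $b\in(0,1]$ and a symmetric stochastic matrix $W$, with second largest eigenvalue at most $\lambda\in[0,1)$, such that*

$$b\vartheta W_{mn}\le W^t_{mn}\le\vartheta W_{mn}\qquad\text{for all }t\text{ and }m\ne n.$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\lambda<\lambda_b:=2b/(1+b^2)$. The masks and weights may depend arbitrarily on the trajectory. Put*

$$\xi=\sqrt{\frac{1-\lambda_b}{\lambda_b-\lambda}},\qquad \Delta=F(\bar\theta^0)-F^\star,\qquad \delta_t=\max_m\|\theta^t_m-\bar\theta^t\|.$$

*For all sufficiently small $\eta$ and all $T$,*

$$\frac1T\sum_{t<T}\|\nabla F(\bar\theta^t)\|^2\le(\gamma+C_{r,s}\,\xi)^2\sigma_g^2+\mathcal O\Big(\sqrt\eta\,\sigma_g^2+\frac{\Delta+\sigma_g^2+\delta_0^2/\eta^2}{\eta T}\Big).\tag{3}$$

*Here $C_{r,s}$ depends only on $r$ and $s$. The stepsize restriction and the $\mathcal O$ constant depend only on $M,d,L,K,\mu,r,s$ and the data of Assumption 3.*

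**Remark 1.** Fixed symmetric weights give $b=1$ and $\xi=0$. The floor is then at most $\gamma^2\sigma_g^2$ as $\eta\to0$, on every connected graph. With identical initialization and $\eta=T^{-2/3}$, the remainder in (3) is $\mathcal O(T^{-1/3})$.

**Theorem 2.** *Both $\gamma^2$ and $\lambda_b$ are optimal.*

*(a) Let $\kappa>1$. Use the score (1) and uniform weights. For suitable graphs, $d$, $\rho$, quadratic instances and initializations, $\lim_{\eta\to0}\mathcal E/\sigma_g^2$ is arbitrarily close to $\gamma^2$.*

*(b) Let $b<1$, $\lambda\in(\lambda_b,1)$ and $r\ge1$. For every sufficiently large $s$ there is a sequence of quadratic instances along which $\lim_{\eta\to0}\mathcal E/\sigma_g^2$ tends to infinity. They use prescribed periodic masks, and symmetric matrices $W^t$ that satisfy Assumption 3 with the same $b,\lambda,\vartheta$.*

## 5 A Self-Sustaining Pump

### 5.1 Construction

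Theorem 2(b) chooses the masks and weights by hand. The next result obtains both from (1) and (2).

**Theorem 3.** *Let $s\ge2$, $r\ge1$, $K\ge1$, $\mu\in[0,1)$, $\tau,\varepsilon>0$, $d=2$, $\rho=\frac12$ and $\omega\in(0,1)$. There is $R=R(\kappa,\omega)$ such that the conclusion below holds for all graphs with $M\ge8R$ in each of two families:*

*(a) rings whose size is divisible by 10;*

*(b) an infinite family of graphs of maximum degree three whose uniform weight matrices have spectral gap at least $c_0\omega^2$, where $c_0>0$ is an absolute constant.*

*For every sufficiently small $\eta$, there are a quadratic instance and a nonempty open set of initializations from which GeoSF converges to an $s$-periodic orbit. All affinities stay in $[1-\omega,1]$, and*

$$\mathcal E\ge\frac M{4R}\,\sigma_g^2.$$

**Remark 2.** Affinities in $[1-\omega,1]$ give Assumption 3 with the uniform matrix $W$ and $b=(1-\omega)^2$. Hence $1-\lambda_b\le4\omega^2$. A fixed gap above $4\omega^2$ therefore prevents the floor from growing with $M$, while a gap of $c_0\omega^2$ does not. The tolerable variation in affinities has the order of the square root of the gap.

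### 5.2 Ablation

Removing either mechanism from these instances removes the dependence on $M$.

| Client-specific masks | Geometry-aware weights | $\mathcal E/\sigma_g^2$ |
|---|---|---|
| no | yes | $0$ |
| yes | no | at most $\gamma^2+\mathcal O(\sqrt\eta)$ |
| yes | yes | between $M/(4R)$ and $M$ |

In the first row, a common mask preserves the mean and gives all clients the same rate in each coordinate, so $\bar\theta^t\to\bar c$. The second row is Theorem 1. In the third row, each coordinate approaches the interval spanned by its targets, by (7) below. This gives the upper bound $M$, so the order in Theorem 3 is the largest possible for quadratic instances.

## 6 Conclusion

Masks alone cause a bias that is bounded on every graph by an exact function of $s\eta_f/\eta_s$. Symmetric reweighting alone leaves influence uniform. Together they can multiply a small local asymmetry along paths through the network. A spectral gap above $(1-b)^2/(1+b^2)$ keeps the resulting floor independent of the network size, and no smaller threshold does so for all synchronization intervals.

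## REFERENCES

Anonymous. Geometry-aware slow-fast learning for decentralized federated learning. Submitted to ICLR, 2027.

X. Chen, B. Karimi, W. Zhao, and P. Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194, 2021.

V. Chernyak and N. Sinitsyn. Pumping restriction theorem for stochastic networks. *Physical Review Letters*, 101, 2008.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43, 2006.

A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

L. Liang, Y. Song, and K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483, 2026.

N. Lin, Y. Liu, and A. Smith. Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246, 2024.

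N. Lin, A. Smith, and Y. Zhao. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

J. Negrea and J. Rosenthal. Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441, 2017.

S. Olesker-Taylor, T. Sauerwald, and J. Sylvester. Time-biased random walks and robustness of expanders. arXiv:2412.13109, 2024.

S. Rahav, J. Horowitz, and C. Jarzynski. Directed flow in non-adiabatic stochastic pumps. arXiv:0808.0015, 2008.

L. Saloff-Coste and J. Zúñiga. Merging and stability for time inhomogeneous finite Markov chains. arXiv:1004.2296, 2010.

J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. *NeurIPS*, 2020.

J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, and G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.

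---

The appendix has four parts:

- Appendix A: Proof of Theorem 1.
- Appendix B: Proof of Theorem 2.
- Appendix C: Proof of Theorem 3.
- Appendix D: Limitations.

## A Convergence Analysis

### A.1 Problem Formulation

Fix a coordinate $j$. Let row $m$ of $P_t$ be that of $W^t$ if $m$ is active, and that of the identity otherwise. Let $\ell_t(m)$ be $1$ if the coordinate is slow at $m$, and $r$ if it is fast. Then

$$\theta^{t+1}_{\cdot j}=P_t\theta^t_{\cdot j}-\eta\,\ell_t\odot\hat g^t_{\cdot j},\tag{4}$$

where $\hat g_m^t$ is the average of the $K$ local directions. Define

$$N_t=\|\nabla F(\bar\theta^t)\|+\sigma_g+\eta^{-1}(1-\eta)^t\delta_0.$$

Assumption 2 gives $\|\nabla F_m(\bar\theta^t)\|\le\sqrt M N_t$. Induction over the local steps, using smoothness, then gives $\hat g^t_m=\nabla F_m(\bar\theta^t)+\mathcal O(\delta_t+\eta N_t)$.

### A.2 Preliminary Lemmas

**Lemma 1.** *For small $\eta$, each of $\delta_t$, $\|\bar\theta^{t+1}-\bar\theta^t\|$ and $|N_{t+1}-N_t|$ is $\mathcal O(\eta N_t)$.*

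*Proof.* Any $sM$ consecutive rounds contain $M$ sync rounds. Diagonals and edge weights are bounded below, so the product of the corresponding $P_t$ has all entries bounded below. It therefore contracts $\max_mx_m-\min_mx_m$ by a fixed factor. By (4), there are $C$ and $\varrho\in(0,1)$ with

$$\delta_t\le C\varrho^t\delta_0+C\eta\sum_{k<t}\varrho^{t-k}(N_k+\delta_k),\qquad \|\bar\theta^{t+1}-\bar\theta^t\|\le C(\delta_t+\eta N_t).$$

Put $C_1=C+2C/(1-\sqrt\varrho)$, and suppose $\delta_k\le C_1\eta N_k$ for $k<t$. The second inequality and smoothness give $|N_{k+1}-N_k|\le C_2\eta N_k$ for $k<t$. Take $\eta$ so small that $C_1\eta\le1$, $1-\eta\ge\varrho$ and $1-C_2\eta\ge\sqrt\varrho$. Then $N_k\le\varrho^{-(t-k)/2}N_t$ and $\varrho^t\delta_0\le\eta N_t$. The first inequality now gives $\delta_t\le C_1\eta N_t$, which closes the induction. □

Consider $H$ consecutive rounds that begin with a sync round, and relabel them $0,\dots,H-1$. Let $\pi_H$ be the uniform probability row vector and let $\pi_t=\pi_{t+1}P_t$. The effective weight of client $m$ in this window is

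$$w_m=\frac MH\sum_{t<H}\pi_{t+1}(m)\,\ell_t(m).$$

**Lemma 2.** *If $\lambda<\lambda_b$, then $w_m=u_mh_m\ell_m/\langle uh\rangle$, where $h_m\in[1,s]$, $\ell_m\in[1,r]$, $u_m>0$ and*

$$\operatorname{sd}(u)/\langle u\rangle\le\xi+\mathcal O(1/H).$$

*Proof.* Let $U_m=\frac MH\sum_{t<H}\pi_{t+1}(m)$. Let $u_m$ be the same sum restricted to rounds in which $m$ is active. If $m$ holds in round $t$, then $\pi_{t+1}(m)\le\pi_t(m)$. So each term of $U_m$ is at most the term of the latest active round, which is at most $s-1$ rounds earlier. Thus $0<u_m\le U_m\le su_m$. Set $h=U/u$ and $\ell=w/U$. Note that $\langle uh\rangle=1$ and $\langle u\rangle\ge1/s$.

Summing $\pi_t-\pi_{t+1}=\pi_{t+1}(P_t-I)$ and applying the result to $u$ gives

$$\frac MH(\pi_0-\pi_H)u=\sum_{m\ne n}u_m\widetilde W_{mn}(u_n-u_m).\tag{5}$$

Here $\widetilde W_{mn}$ is a weighted time average of $W^t_{mn}$, so it obeys the bounds of Assumption 3. The left side of (5) is $\mathcal O(\operatorname{sd}(u)/H)$. On the right, an unordered pair with $u_m\ge u_n$ contributes at most

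$$\vartheta W_{mn}(u_m-u_n)(u_n-bu_m)=\tfrac\vartheta2W_{mn}(u_m-u_n)\big[(1-b)(u_m+u_n)-(1+b)(u_m-u_n)\big].$$

Let $X=\sum_{m<n}W_{mn}(u_m-u_n)^2$ and $Y=\sum_{m<n}W_{mn}(u_m+u_n)^2$. Then

$$X\ge(1-\lambda)M\operatorname{Var}(u),\qquad X+Y\le2M\langle u^2\rangle.$$

We may assume $X>0$. Cauchy–Schwarz in (5) gives $(1+b)\sqrt X\le(1-b)\sqrt Y+C/H$. Square this and add $(1-b)^2X$ to obtain

$$2(1+b^2)X\le\big((1-b)\sqrt{X+Y}+C/H\big)^2.$$

Since $(1-b)^2/(1+b^2)=1-\lambda_b$, the ratio $y=\operatorname{sd}(u)/\langle u\rangle$ satisfies

$$\sqrt{1-\lambda}\;y-\sqrt{(1-\lambda_b)(1+y^2)}\le\mathcal O(1/H).$$

The left side vanishes at $y=\xi$ and has slope at least $\sqrt{1-\lambda}-\sqrt{1-\lambda_b}>0$. □

**Lemma 3.** *Let $w$ have the form in Lemma 2, with $y=\operatorname{sd}(u)/\langle u\rangle$. Put $\psi=r/(1+r)$. For every $g\in\mathbb R^M$,*

$$\langle g\rangle\langle wg\rangle\ge\psi\big[\langle g\rangle^2-(\gamma+C_{r,s}\,y)^2\operatorname{Var}(g)\big].$$

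*Proof.* We have $\langle w\rangle\ge1>\psi$. Define $J(w)=\operatorname{sd}(w)\big/\big(2\sqrt{\psi(\langle w\rangle-\psi)}\big)$. Cauchy–Schwarz and completing the square give

$$\langle g\rangle\langle wg\rangle\ge\langle w\rangle\langle g\rangle^2-|\langle g\rangle|\operatorname{sd}(w)\operatorname{sd}(g)\ge\psi\big[\langle g\rangle^2-J(w)^2\operatorname{Var}(g)\big].$$

Normalize $\langle u\rangle=1$ and let $v=h\ell/\langle h\rangle$. Since $\langle uh\rangle,\langle h\rangle\ge1$ and $|\langle uh\rangle-\langle h\rangle|\le sy$, we have $\langle(w-v)^2\rangle^{1/2}\le\kappa(1+s)y$. Both $\langle w\rangle$ and $\langle v\rangle$ lie in $[1,r]$, and $\operatorname{sd}(v)\le\kappa$. Hence $J(w)\le J(v)+C_{r,s}y$.

It remains to show $J(v)\le\gamma$. Because $\langle v\rangle^2\ge4\psi(\langle v\rangle-\psi)$, it suffices to prove

$$\langle v^2\rangle\le Q(\langle v\rangle-\psi),\qquad Q=4\psi(1+\gamma^2)=\frac{(1+\kappa)^2}{s(1+r)}.\tag{6}$$

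The variable $\nu=h/\langle h\rangle$ has mean one and lies in $[x,sx]$, where $x=1/\langle h\rangle$. The function $\nu\mapsto\max_{\ell\in[1,r]}(\ell^2\nu^2-Q\ell\nu)$ is convex. We may therefore replace the distribution of $\nu$ by the distribution on $\{x,sx\}$ with mean one. The maximum is attained at $\ell=r$ if $(1+r)\nu\ge Q$, and at $\ell=1$ otherwise. Two cases remain.

*Case 1: the same $\ell\in\{1,r\}$ at both points.* Then

$$\langle v^2\rangle=\ell^2\big[(1+s)x-sx^2\big]\le\ell^2\frac{(1+s)^2}{4s},\qquad Q(\ell-\psi)=\ell^2\frac{(1+\kappa)^2}{s(1+r)^2}.$$

So (6) follows from $(1+s)(1+r)\le2(1+rs)$.

*Case 2: $s>1$, with $\ell=1$ at $x$ and $\ell=r$ at $sx$.* Then

$$\langle v\rangle=x+\frac{(\kappa-1)(1-x)}{s-1},\qquad\langle v^2\rangle=(1+\kappa)x\langle v\rangle-\kappa x^2.$$

With $x_*=(1+\kappa)/(s+\kappa)$ we have $Q=(1+\kappa)x_*$ and $Q\psi=\kappa x_*^2$. Therefore

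$$Q(\langle v\rangle-\psi)-\langle v^2\rangle=(x_*-x)\big[(1+\kappa)\langle v\rangle-\kappa(x_*+x)\big].$$

The bracket decreases in $x$ and vanishes at $x_*$, so the product is nonnegative. □

### A.3 Proof of Theorem 1

Split time into windows of length $H=s\lceil\eta^{-1/2}\rceil$, and relabel one window as above. By Lemma 1, the $N_t$ in this window are within a constant factor of their first value $N$. Also $\|\bar\theta^t-\bar\theta^0\|=\mathcal O(\sqrt\eta N)$.

Put $g_m=\nabla F_m(\bar\theta^0)$. Multiply (4) by $\pi_{t+1}$ and sum over the window. Since $\pi_0\theta^0_{\cdot j}=\bar\theta^0_j+\mathcal O(\eta N)$, we obtain

$$\bar\theta^H_j=\bar\theta^0_j-\eta H\big[\langle w^{(j)}g_{\cdot j}\rangle+\mathcal O(\sqrt\eta N)\big],$$

where $w^{(j)}$ is the effective weight for coordinate $j$. Apply smoothness, Lemmas 2 and 3, and $\sum_j\operatorname{Var}(g_{\cdot j})\le\sigma_g^2$. This gives

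$$F(\bar\theta^H)\le F(\bar\theta^0)-\psi\eta\sum_{t<H}\Big[\|\nabla F(\bar\theta^t)\|^2-(\gamma+C_{r,s}\xi)^2\sigma_g^2-C\sqrt\eta\,N_t^2\Big].$$

Return to the original labels and sum over the first $\lceil T/H\rceil$ windows. We have

$$\sum_t N_t^2\le3\sum_t\big(\|\nabla F(\bar\theta^t)\|^2+\sigma_g^2\big)+3\delta_0^2/\eta^3.$$

For small $\eta$, absorb the gradient part of this error into the main term and divide by $\psi\eta T$. The fewer than $H$ extra rounds cost $\mathcal O(H\sigma_g^2/T)$. This proves (3). □

## B Sharpness

### B.1 Periodic Schedules

On a quadratic instance, the local steps act on each coordinate as

$$\tilde\theta\mapsto(1-\beta)\tilde\theta+\beta c,\qquad\beta_f=1-(1-\eta_f)^K,\quad\beta_s=\frac{1-(1-(1+\mu)\eta_s)^K}{1+\mu}.\tag{7}$$

For small $\eta$ both rates lie in $(0,1)$. Moreover $\beta_s/\eta\to1$ and $\beta_f/\eta\to r$.

**Lemma 4.** *Prescribe $s$-periodic masks and weights that satisfy Assumption 3, and fix a coordinate. There is a unique $s$-periodic sequence of probability vectors with $\pi_t=\pi_{t+1}P_t$, and it is positive. Define the influence $\iota$ as the probability vector proportional to $\sum_{t<s}\pi_{t+1}(m)\ell_t(m)$. Then:*

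*(i) Every trajectory converges to one periodic orbit, which is linear in the targets. As $\eta\to0$, all its entries tend to $\sum_m\iota_mc_m$.*

*(ii) For every set $S$ of clients,*

$$\sum_{t<s}\ \sum_{m\in S,\,n\notin S}\big[\pi_{t+1}(m)P_t(m,n)-\pi_{t+1}(n)P_t(n,m)\big]=0.$$

*Proof.* The matrix $P_{s-1}\cdots P_0$ is irreducible, which gives $\pi$. Part (ii) is the telescoping sum of $\pi_{t+1}(S)-\pi_t(S)$.

By (7), each round is a sup-norm contraction that preserves the interval spanned by the targets. So the orbit exists, is unique and is bounded uniformly in $\eta$. Any limit point as $\eta\to0$ is a periodic solution of $x^{t+1}=P_tx^t$, hence a constant. Multiplying the recursion by $\pi_{t+1}$ and summing over a period gives

$$\sum_{t,m}\pi_{t+1}(m)\beta_{t,m}\big(c_m-(P_tx^t)_m\big)=0.$$

Dividing by $\eta$ and passing to the limit identifies the constant. □

### B.2 Proof of Theorem 2(a)

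Choose a rational $q=f/d<\frac12$ close to $1/(1+\kappa)$, and set $\rho=1-q$. The clients are the pairs $(i,n)\in\mathbb Z_d\times\{1,\dots,N\}$, with $N\ge2$. Two clients are adjacent if they share an entry. Every neighborhood has size $D=N+d-1$, and its weights are $1/D$. The target of $(i,n)$ is the indicator of $B_i=\{i+1,\dots,i+f\}\subset\mathbb Z_d$.

Start each client with value $u$ on $B_i$ and $v$ elsewhere, where $0<v<u\le1$. All signs agree. The neighborhood variance is $k(D-k)(u-v)^2/D^2$, with $k=d-f$ on $B_i$ and $k=f$ elsewhere. The first is larger, because $(d-2f)(D-d)>0$. So $B_i$ is the fast set.

Averaging multiplies $u-v$ by $1-d/D$ or $1-f/D$. The local steps move $u$ toward $1$ and $v$ toward $0$. The state therefore keeps its form, and the masks never change.

Fix a coordinate. By symmetry, $\pi_t$ takes one value $\pi_t^{\rm f}$ on fast clients and one value $\pi_t^{\rm s}$ on slow clients. Lemma 4(ii) gives $\pi_1^{\rm f}=\sum_{t=1}^s\pi_t^{\rm s}$. Every row of $P_t$ puts weight at least $1-d/D$ on its own class, so $\pi_t\ge(1-d/D)\pi_{t+1}$.

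By periodicity, $\pi^{\rm f}_t/\pi^{\rm s}_{t'}\to s$ as $N\to\infty$, for all $t,t'$. The ratio of influences thus tends to $\kappa$. The limit in Lemma 4(i) then tends to $x=q\kappa/(q\kappa+1-q)$, and $\mathcal E/\sigma_g^2$ tends to $(x-q)^2/(q(1-q))$. At $q=1/(1+\kappa)$ this equals $\gamma^2$. □

### B.3 Proof of Theorem 2(b)

Choose a rational $g\in(1,b^{-2})$ with $2\sqrt g/(1+g)\le\lambda$. This is possible because the left side equals $\lambda_b$ at $g=b^{-2}$.

Form layers $0,\dots,n$ with sizes $N_i$ proportional to $g^i$. Give every pair of clients in layers $i$ and $i+1$ the weight $1/((1+g)N_i)$. In the two end layers, spread the remaining row mass uniformly within the layer. This defines a symmetric stochastic matrix $W$.

The matrix $W$ annihilates vectors that sum to zero on each layer. On vectors that are constant on layers, it acts as a walk with step probabilities $g/(1+g)$ and $1/(1+g)$ that stays put when blocked at an end. The nontrivial eigenvalues of this walk are $\frac{2\sqrt g}{1+g}\cos\frac{\pi i}{n+1}$ for $1\le i\le n$ (Feller, 1968, Section XVI.3). So the second eigenvalue of $W$ is at most $\lambda$.

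Take $d=2$. In round $t$ of each period, coordinate 1 is slow on the layers with the parity of $t$, and coordinate 2 is slow on the others. Between layers $i$ and $i+1$, use the weights $\vartheta W$ in non-sync rounds where layer $i+1$ is slow in coordinate 1. Use $b\vartheta W$ in the other rounds. Within a layer, always use $\vartheta W$. The target of coordinate 1 is the indicator of layer 0, and the target of coordinate 2 is zero.

Let $k=\lfloor(s-1)/2\rfloor$ and consider coordinate 1. In each period, layer $i+1$ listens to layer $i$ at full weight at least $k$ times. Layer $i$ listens back at most $k+2$ times, always with the factor $b$. By symmetry, $\pi_t$ has a common value $\pi_t(i)$ on layer $i$. Since $\pi_t\ge(1-\vartheta)\pi_{t+1}$, this value varies over time by a factor of at most $(1-\vartheta)^{-s}$. Lemma 4(ii) gives

$$\pi_0(i)\ge(1-\vartheta)^{2s}\frac k{(k+2)b}\,\pi_0(i+1).$$

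Fix $B$ with $\sqrt g<B<\min(g,1/b)$. For large $s$, and then small $\vartheta$, the displayed factor exceeds $B$. The total influence $x$ of layer 0 then satisfies $x\ge C^{-1}(B/g)^n$, with $C$ independent of $n$. This layer contains a fraction $\phi\le g^{-n}$ of the clients. By Lemma 4(i),

$$\lim_{\eta\to0}\frac{\mathcal E}{\sigma_g^2}=\frac{(x-\phi)^2}{\phi(1-\phi)}\ge\frac{x^2}\phi-2\ge C^{-2}\Big(\frac{B^2}g\Big)^n-2,$$

which tends to infinity with $n$. □

## C Construction of the Pump

We first analyze a prescribed schedule. We then choose losses for which (1) and (2) reproduce it.

### C.1 Graphs and Schedule

Let $G_0$ be a connected bipartite rooted graph of maximum degree at most three. Call its vertices *hubs*. The *level* of a hub is its distance from the root. Replace each edge $uv$, where $v$ is one level above $u$, by a path $u,e_1,e_2,e_3,e_4,v$. The result is the communication graph $G$. *Layer $i$* consists of the paths from level $i$ to level $i+1$, including their endpoints.

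For family (a), $G_0$ is an even cycle. For family (b), start from an infinite family of cubic graphs with Laplacian gap bounded below (Hoory et al., 2006). Subdivide each edge into $n$ edges, where $n$ is the least even integer with $n\ge26/\omega$. Root the resulting $G_0$ at an original vertex.

To check the gap in (b), let $f$ be a function on $G$, and let $\mathcal D$ be the sum of its squared differences across edges. By Cauchy–Schwarz, its energy on the cubic graph is at most $5n\mathcal D$. Its squared deviations on the original vertices, from their mean, therefore sum to $\mathcal O(n\mathcal D)$. On each subdivided edge, the squared difference between any vertex and an endpoint is at most $5n$ times the energy of that edge. So the squared deviations on all of $G$ sum to $\mathcal O(n^2\mathcal D)$, and the gap is $\Omega(\omega^2)$.

Call the two coordinates $y$ and $z$, and prescribe the slow coordinate as follows.

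| | hubs | $e_1,e_2,e_3$ | $e_4$ |
|---|---|---|---|
| sync rounds | $z$ | $y$ | $z$ |
| other rounds | $z$ | $y$ | $y$ |

Prescribe affinity $1$ between equal masks and $a=1-\omega/2$ between different masks. The five affinities along a path are $(a,1,1,a,1)$ in sync rounds and $(a,1,1,1,a)$ otherwise.

Let $\alpha_0$ and $\alpha_1$ be the corresponding normalizers in (2). Client $e_2$ has weighted degree 2, the largest among non-hubs. A hub has weighted degree at most 3, and it is largest in sync rounds. Hence $\frac14\le\alpha_0\le\alpha_1\le\frac13$.

### C.2 Concentration of Influence

**Lemma 5.** *In coordinate $y$, some set $S$ of at most $R(\kappa,\omega)$ clients has total influence at least $3/4$.*

*Proof.* Put $p(m)=\alpha_0\pi_1(m)$ and $q(m)=\alpha_1\sum_{t=2}^s\pi_t(m)$. Fix a layer. For $1\le k\le4$, let $p_k$ and $q_k$ be the sums of $p(e_k)$ and $q(e_k)$ over its paths. Let $p_0$ and $p_5$ be the corresponding sums of $p(u)$ and $p(v)$.

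The links at any one position in the layer form a cut. Hubs are active in $y$ only in sync rounds, and all other clients are always active. Lemma 4(ii) therefore gives

$$p_0=p_1+q_1=p_2+q_2=p_3+q_3,\qquad ap_3+q_3=ap_4+q_4,\qquad p_4+aq_4=p_5.\tag{8}$$

It follows that

$$p_0-p_5=(1-a)(p_3-p_4+q_4).\tag{9}$$

Round 1 is not a sync round, because $s\ge2$. From $\pi_1=\pi_2P_1$ we get

$$\pi_1(e_3)-\pi_1(e_4)\ge(1-3\alpha_1)\pi_2(e_3)-(1-2\alpha_1)\pi_2(e_4)\ge-\tfrac12\pi_2(e_4).$$

Thus $p_3-p_4\ge-q_4/2$. From $\pi_s=\pi_0=\pi_1P_0$ we get $\pi_s(e_4)\ge p(v)$, so $q_4\ge p_5/4$. Now (9) yields

$$p_0\ge(1+\omega/16)\,p_5.\tag{10}$$

Write $\Phi_i$ for the value of $p_0$ in layer $i$. A non-root hub has at least one incoming path. It has at most one outgoing path, except that in (b) it may have two at levels divisible by $n$. In both families, (10) gives

$$\Phi_i\le2^{i/n}(1+\omega/16)^{-i}\Phi_0\le e^{-\omega i/36}\Phi_0.$$

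By (8) and (10), $p_4$ and $q_4$ are at most $\Phi_i$ in layer $i$. A non-hub has $\sum_{t=1}^s\pi_t(m)\le4(p(m)+q(m))$. A hub holds between sync rounds, so it has $\sum_{t=1}^s\pi_t(m)\le s\pi_1(m)\le4sp(m)$.

The unnormalized influence of layer $i$ is therefore at most $r(20+8s)\Phi_i\le18\kappa\Phi_i$. That of the whole network is at least $\Phi_0$. Choose $k$ with $18\kappa\sum_{i\ge k}e^{-\omega i/36}\le\frac14$, and let $S$ be the union of the first $k$ layers. Degrees are at most three, so $|S|$ is bounded in terms of $k$. □

### C.3 A Sign Pattern That Drives the Masks

**Lemma 6.** *For small $\eta$, there are targets $c^z$ whose periodic orbit $Z^t$ has the following signs. It is positive at hubs, $e_1$ and $e_4$, and negative at $e_2$. At $e_3$ it is positive at the start of sync rounds and negative at the start of all other rounds.*

*Proof.* Let $N=(3-a)/2$ and let $\delta>0$ be small. At time 0, give $e_1,\dots,e_4$ the values $(1,-N,\delta,1)$. Give the hubs arbitrary values $h_v\in[0,1]$. After the sync averaging,

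$$\tfrac13(2-a-N)\le\tilde Z(e_1)\le1,\qquad \tilde Z(e_2)\le\tfrac13(1+\delta-N),$$
$$\tilde Z(e_3)\le\delta-\tfrac14(N-a),\qquad\tfrac13\le\tilde Z(e_4)\le1.$$

Since $1<N<2-a$, these values have signs $(+,-,-,+)$ for small $\delta$.

These four clients hold $z$ for the rest of the period. By (7), each has $Z^t=\tilde Z+B_t(c^z-\tilde Z)$, where $0<B_1<\dots<B_s$ depend only on its rates. Choose its target so that $Z^s=Z^0$. Then

$$Z^t=\tilde Z+(B_t/B_s)(Z^0-\tilde Z),\qquad1\le t\le s.$$

So $e_1$ and $e_4$ stay in $(0,1]$, and $e_2$ stays negative. For sufficiently small $\delta$, independently of $h$, client $e_3$ is negative for $1\le t<s$.

Give each hub the target 1. All its neighbors have type $e_1$ or $e_4$, so its values at times $1,\dots,s$ lie in $(0,1]$. The map from $h$ to the hub values at time $s$ is a continuous self-map of a cube. Brouwer's theorem gives a fixed point, which is the required orbit. □

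**Lemma 7.** *For all sufficiently small $\eta$, there are targets $c^y$ arbitrarily close to $\mathbf 1_S$ whose periodic orbit satisfies $Y^t(v)\ne Y^t(m)$ for every $t$, every hub $v$ and every neighbor $m\ne v$.*

*Proof.* Each difference $Y^t(v)-Y^t(m)$ is a linear functional of the targets. Its value at the target $\mathbf 1_{\{v\}}$ is a rational function of $\eta_f$, with $\eta_s=\eta_f/r$.

At $\eta_f=1$ we have $\beta_f=1$. We also have $\beta_s\in(0,1]$, because $\mu<1$ and $r\ge1$. The period map is thus a contraction there. Since $y$ is always fast at hubs, the orbit has $Y^t(v)=1$, while $Y^t(m)\le1-\beta_s<1$.

So the rational function is not identically zero, and it is nonzero for all sufficiently small $\eta_f>0$. Choose $c^y$ outside the kernels of these finitely many nonzero functionals. □

### C.4 Proof of Theorem 3

By Lemmas 4 and 5, the orbit for the target $\mathbf 1_S$ tends to a value of at least $3/4$ as $\eta\to0$. This target has mean at most $1/8$ and variance at most $R/M$. Note that $(3/4-1/8)^2>1/3$.

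Fix a small $\eta$, and take $c^y$ from Lemma 7 close to $\mathbf 1_S$. Multiply $Z$ and $c^z$ by a small positive number. We can then ensure both of the following:

- For every $t$, $\big(\langle Y^t\rangle-\langle c^y\rangle\big)^2\ge\frac M{3R}\big(\operatorname{Var}c^y+\operatorname{Var}c^z\big)$.
- On the neighborhood of every hub and every $e_4$, $\operatorname{sd}(Z^t)<\operatorname{sd}(Y^t)$ for every $t$.

Put $y_*=\sqrt{\tau\ln(1/a)}$. For a small $\zeta>0$, use the targets $c_m=(y_*+\zeta c^y_m,\ \zeta c^z_m)$. Write the state as $\theta_m=(y_*+\zeta Y_m,\ \zeta Z_m)$. Around each $(Y^t,Z^t)$, take a closed sup-norm ball. Use one radius, small enough to preserve the signs of Lemma 6 and the strict inequalities between standard deviations.

*Masks.* On these balls, for small $\zeta$, coordinate $y$ is positive and has score $1/(\varepsilon+\mathcal O(\zeta))$. The signs of $z$ are always mixed on the neighborhoods of $e_1,e_2,e_3$. They are mixed on the neighborhood of $e_4$ exactly in non-sync rounds. A mixed neighborhood has three clients, so $z$ scores at most $1/(3\varepsilon)$ there, and $y$ is slow. In every other case both coordinates have consistent signs and $z$ has the smaller deviation, so $z$ is slow. Thus (1) returns the prescribed masks, without ties.

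*Weights.* Equal masks give affinity $e^{-\mathcal O(\zeta^2)}$. Different masks give

$$\exp\!\Big(-\frac{(y_*+\zeta Y_m)^2+\zeta^2Z_n^2}\tau\Big)=a+\mathcal O(\zeta).$$

All affinities therefore lie in $[1-\omega,1]$. They are $\mathcal O(\zeta)$-Lipschitz in $(Y,Z)$, and so is $\alpha_t$.

*Stability.* Rows of $W^t$ sum to one, so the offset $y_*$ cancels. In the variables $(Y,Z)$, a GeoSF round is the prescribed affine map plus a perturbation whose size and Lipschitz constant are $\mathcal O(\zeta)$. The affine map contracts by the factor $1-\min(\beta_s,\beta_f)$ and sends each center to the next.

For small $\zeta$, each round therefore maps its ball contractively into the next. By Banach's theorem, all initializations in the first ball converge to a periodic orbit within $\mathcal O(\zeta)$ of $(Y^t,Z^t)$.

Finally, $\nabla F(\bar\theta)=\bar\theta-\bar c$ and $\sigma_g^2=\zeta^2(\operatorname{Var}c^y+\operatorname{Var}c^z)$. For small $\zeta$, the first property above gives $\mathcal E\ge M\sigma_g^2/(4R)$. □

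## D Discussion of Limitations and Future Work

The results concern exact gradients and small stepsizes on each fixed graph. They are worst-case statements and do not describe GeoSF's behavior on its benchmarks. The lower bounds in Theorems 2(a) and 3 start from non-identical models. The instance in Theorem 3, including its scale, depends on the stepsize.

Theorem 3 uses the affinity defined in the equations of the GeoSF paper, where each endpoint applies its own mask. That paper's Algorithm 2 instead applies the receiving client's mask to both models. Theorem 1 covers that variant whenever Assumption 3 holds, but we have not constructed a self-sustaining pump for it. The boundary case $\lambda=\lambda_b$ and the exact threshold for a fixed small $s$ also remain open.
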